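# Learning Linear Regression Models with Many Features over Arbitrary Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study ridge regression over the result of a fixed join query, cyclic or not, when the model may have as many parameters as the database has tuples. For a constant number of numerical features, Schleich, Olteanu, and Ciucanu learn a linear model over $N$ input tuples in time $\tilde O(N^{\mathit{fhtw}})$. We let every input tuple contribute an arbitrary sparse feature vector, and show that the cost of the join and the cost of the features add up instead of multiplying.

Let $s$ be the total input size, and suppose that regression over a single table takes time $\tilde O(s^\sigma)$. We give randomized algorithms that learn the model to high precision in time $\tilde O(N^{\#\mathit{subw}}+s^\sigma)$, and to within a factor $1+\delta$ of the optimal loss, plus an exponentially small additive error, in time $\tilde O(N^{\mathit{subw}}/\delta^2+s^\sigma)$. Here $\mathit{subw}\le\#\mathit{subw}\le\mathit{fhtw}$, and the hidden factors are polynomial in $\log s$ and in the number of bits of precision.

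The algorithms use the query engine as a black box. The first width can be replaced by the exponent of any algorithm that counts the join results of each input tuple, and the second by that of any algorithm that finds the input tuples with at least one result. We also prove converse reductions, so in this form both bounds have the optimal exponent in $s$ for every query.

## 1. INTRODUCTION

Training data often comes from a join that is far larger than the tables it is built from. Schleich, Olteanu, and Ciucanu [20] showed that least squares regression does not need this join in flat form. Their system **F** computes the *cofactor matrix*, which holds the sums of pairwise products of features, over a factorized join. This takes time $\tilde O(N^{\mathit{fhtw}(Q)})$ for a query $Q$ over $N$ tuples [20, Theorem 3.3]. Later work on aggregates lowers the exponent to the sharp submodular width $\#\mathit{subw}(Q)$ [1].

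These bounds treat the number $d$ of features as a constant. Yet one categorical attribute, such as a customer or a product, can already give $d=\Theta(N)$. The known methods then meet three obstacles.

1. The cofactor matrix may have $\Theta(N^2)$ nonzero entries. The general bound for computing it with categorical features is $\tilde O(N^{\mathit{fhtw}(Q)+1})$ [2].
2. Gradient methods can avoid the matrix, but their number of passes over the join grows polynomially with $d$ or with the condition number.
3. Sketching gives high precision in time $\tilde O(s+d^5)$, but this result is for joins of two tables [14].

The main contribution of this paper is an algorithm, **THIN**, whose total work on the join is that of polylogarithmically many passes, whatever the number of features and however the query engine performs a pass.

- **THIN** extracts $\tilde O(\min(N,d))$ weighted result tuples whose cofactor matrix approximates that of the whole join. It only asks the engine which tuples of a sub-database have a join result.
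- Its flavor **THIN/COUNT** learns the parameters to high precision in time $\tilde O(N^\gamma+s^\sigma)$, where $N^\gamma$ is the cost of counting the results of each input tuple.
- Its flavor **THIN/TEST** never counts exactly. It learns a $(1+\delta)$-approximate model in time $\tilde O(N^\beta/\delta^2+s^\sigma)$, where $N^\beta$ is the cost of finding the input tuples that have a result.
- Both terms are necessary in both bounds. A learner with a smaller exponent in $s$ would give a faster join algorithm or a faster solver for general sparse linear systems.

The table compares bounds for high-precision learning, up to $\tilde O$ factors. We can always take $\gamma=\#\mathit{subw}(Q)$ and any $\sigma$ above the matrix multiplication exponent $\omega$.

| Features | Earlier bound | This paper, any join |
|---|---|---|
| Two categorical, $O(1)$ numerical | $N^{\mathit{fhtw}+1}$, then a linear solve [2] | $N^\gamma$ |
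| Any query variables, categorical or numerical | $N^{\mathit{fhtw}+1}$, then a linear solve [2] | $N^\gamma+N^\sigma$ |
| $d$ sparse features | $\mathrm{poly}(d)\,N^{\#\mathit{subw}}$ [1, 20]; $s+d^5$ for two tables [14] | $N^\gamma+\min(s^\sigma,\ s+d^{\omega+o(1)})$ |

For high precision with a constant number of numerical features, we claim no gain over computing the cofactors with the best counting algorithm. Our results are asymptotic, and we report no experiments.

## 2. COUNTS AND SOLVERS: A PRIMER

Fix a natural join query $Q=R_1\bowtie\dots\bowtie R_m$. Each atom has at least one variable and its own table. The database $\mathbf D$ has $N\ge2$ tuples, and we set $h=\lceil\log_2N\rceil$. We identify a result tuple $x\in Q(\mathbf D)$ with the list $(t_1,\dots,t_m)$ of input tuples that produce it. The *count* $c(t)$ of an input tuple $t$ is the number of result tuples that use it. We call $t$ *supported* if $c(t)>0$.

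**EXAMPLE 2.1.** Consider the cycle $R_1(V_1,V_2)\bowtie R_2(V_2,V_3)\bowtie R_3(V_3,V_4)\bowtie R_4(V_4,V_1)$. It has $\mathit{fhtw}=2$ and $\#\mathit{subw}=3/2$ [1]. Let the model have one parameter per value of $V_1$ and one per value of $V_3$. If $V_2$ and $V_4$ each take a single value, then $\Theta(N^2)$ pairs of values of $V_1$ and $V_3$ can occur in the result. Listing the nonzero cofactors therefore takes quadratic time. Corollary 3.4 learns this model in time $\tilde O(N^{3/2})$ on every database. □

**Conventions.** We write $s\ge N$ for the input size and $L\ge\log_2s$ for the precision. Input numbers have at most $L$ bits on each side of the binary point. The notation $\tilde O$ hides a polynomial in $L$ that depends only on $Q$ and on the subroutines used. A number is *short* if it has $\tilde O(1)$ bits. Running times count bit operations.

*With high probability* (w.h.p.) means with failure probability $2^{-\kappa L}$, for a constant $\kappa$ of our choice. Our algorithms take $2^{O(L)}$ steps, so we use union bounds over such events without further mention.

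For positive definite $P$, let $\|z\|_P^2=z^\top Pz$. An *$\varepsilon$-solution* of $Pz=b$ is a vector $z$ with $\|z-P^{-1}b\|_P\le\varepsilon\|P^{-1}b\|_P$.

We measure three subroutines by exponents $\beta,\gamma,\sigma\ge1$.

- $\beta$ is a *support exponent* of $Q$ if the supported tuples can be found in time $N^\beta\,\mathrm{polylog}\,N$.
- $\gamma$ is a *count exponent* of $Q$ if all counts $c(t)$ can be computed in time $N^\gamma\,\mathrm{polylog}\,N$.
- $\sigma$ is a *solver exponent* if a $2^{-L}$-solution of $(A^\top A+\lambda I)z=b$ can be computed in time $\tilde O(s^\sigma)$, for any $\lambda>0$ and any explicit matrix $A$ with at most $s$ rows, columns, and nonzero entries.

Every count exponent is a support exponent. The subroutines may be randomized. We amplify their success probability by repetition, taking majorities for the first two and the answer with the smallest quadratic objective for the third.

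**PROPOSITION 2.2.** *For every join query $Q$:*

- *$\mathit{subw}(Q)$ is a support exponent [3];*
- *$\#\mathit{subw}(Q)$ is a count exponent, and $\mathit{subw}(Q)\le\#\mathit{subw}(Q)\le\mathit{fhtw}(Q)$ [1].*

*Every $\sigma>\omega$ is a solver exponent [22].*

The algorithms of [3] and [1] evaluate projections and group-by aggregates, respectively, in time $\tilde O(N^{\text{width}}+\text{output})$, where the width is taken over free-connex tree decompositions. We use the variables of one atom as the free variables. Attaching that atom as a bag makes any decomposition free-connex at no cost in width. The algorithm of [22] solves a nonsingular $n\times n$ system with short entries exactly in time $\tilde O(n^{\omega+o(1)})$.

The two widths can differ [7], and smaller exponents are known for some queries. For the triangle query, the method of [5] gives every count exponent above $2\omega/(\omega+1)$.

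We also need weighted counts. A *rectangle* is a set $U=U_1\times\dots\times U_m$ with $U_i\subseteq R_i$. A *rectangle sum* is a linear combination $f$ of $\tilde O(1)$ indicator functions of rectangles, with short coefficients. It is *positive* if no coefficient is negative. We store it by keeping with each tuple its $\tilde O(1)$ membership bits. The *marginal* of $f$ at an input tuple $t$ is
$$f[t]=\sum_{x\in Q(\mathbf D),\ x\text{ uses }t}f(x).$$

**LEMMA 2.3.** *Let $f$ be a rectangle sum.*

1. *All marginals of $f$ can be computed exactly in time $\tilde O(N^\gamma)$.*
2. *If $f$ is positive, then in time $\tilde O(N^\beta)$ we can compute short numbers $\tilde f[t]$ such that w.h.p. $f[t]\le\tilde f[t]\le\Lambda f[t]$ for all $t$, where $\Lambda=\tilde O(1)$.*

Part 2 is a per-tuple version of coarse counting by emptiness tests [6, 11]. The proof is in Appendix A.

## 3. LEARNING REGRESSION MODELS WITH MANY FEATURES

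Each input tuple $t$ carries a sparse vector $a_t\in\mathbb R^d$ and a number $y_t$. The features and the label of a result tuple $x=(t_1,\dots,t_m)$ are
$$a_x=\sum_{i=1}^ma_{t_i},\qquad y_x=\sum_{i=1}^my_{t_i}.$$
The input size $s$ is $N+d$ plus the number of nonzero entries in the vectors $a_t$.

To use a query variable as a feature, we assign it to one table that contains it. A numerical variable occupies one coordinate, and a categorical variable occupies one coordinate per value. Such models have $s=O(N)$. An intercept, and arbitrary functions of the attributes of one table, also fit this form. Products of features from different tables do not.

Given $\lambda\ge2^{-L}$, the objective is
$$J(\theta)=\sum_{x\in Q(\mathbf D)}(a_x^\top\theta-y_x)^2+\lambda\|\theta\|^2 .$$
To *$\delta$-learn* the model is to return, w.h.p., a vector $\theta$ with
$$J(\theta)\le(1+\delta)\min J+2^{-L}.\tag{1}$$
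*Precise learning* is the case $\delta=0$. If $\theta^*$ is the minimizer, then $\lambda\|\theta-\theta^*\|^2\le J(\theta)-\min J$. By raising $L$, precise learning therefore gives the parameters themselves to any desired number of bits.

The choice $\lambda=2^{-L}$ handles unregularized least squares, with an extra additive error of $O(2^{-L}\|\theta'\|^2)$ against any competitor $\theta'$. For constant $d$, Cramer's rule gives an optimal $\theta'$ whose bit length is linear in that of the data and in $\log N$. A constant-factor increase of $L$ thus covers the setting of [20].

For weights $w\ge0$ on the result tuples, let $\mathrm{Cof}_w=\sum_xw(x)a_xa_x^\top$. The cofactor matrix $\mathrm{Cof}$ is the case $w=1$. All these matrices have rank at most $r=\min(N,d)$, since each $a_x$ lies in the span of the vectors $a_t$. We set
$$H_\lambda=\mathrm{Cof}+\lambda I,\qquad\tau_\lambda(x)=a_x^\top H_\lambda^{-1}a_x .$$
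The number $\tau_\lambda(x)$ is the *leverage score* of $x$. A *$(\delta,\lambda)$-sample* is a list of $\tilde O(r/\delta^2)$ result tuples with short weights in $\{1,4,16,\dots\}$ such that
$$-\delta H_\lambda\preceq\mathrm{Cof}_w-\mathrm{Cof}\preceq\delta H_\lambda.\tag{2}$$
It is also a $(\delta,\lambda')$-sample for every $\lambda'\ge\lambda$. Whenever we speak of samples, $2^{-O(L)}\le\delta\le1$ and $2^{-O(L)}\le\lambda\le2^{O(L)}$.

Independent sampling by leverage scores satisfies (2) [12, 21]. However, we need about $r$ tuples, and we cannot afford one pass over the join for each. Two ideas remove this cost.

The **first idea** is to sample input tuples while cutting the database into smaller and smaller cells. Cutting duplicates tuples, and sampling removes them again. The total size stays nearly linear until every cell is a single result tuple.

**PROPOSITION 3.1.** *Given a positive rectangle sum $\ell$ with $\tau_\lambda\le\ell\le C\tau_\lambda$ on $Q(\mathbf D)$ for a constant $C$, we can compute a $(\delta,\lambda)$-sample w.h.p. in time $\tilde O(N^\beta/\delta^2)$.*

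The **second idea** is that such an $\ell$ can always be found. Leverage scores involve cancellation between tables, but up to a constant factor they are positive sums of $\tilde O(1)$ rectangles.

**PROPOSITION 3.2.** *A $(\delta,\lambda)$-sample can be computed w.h.p. in time $\tilde O(N^\beta/\delta^2+s^\sigma)$.*

Sections 4 and 5 prove the two propositions. Section 6 derives our main result from them.

**THEOREM 3.3.** *Let $Q$ be a fixed join query with count exponent $\gamma$ and support exponent $\beta$, and let $\sigma$ be a solver exponent. For every database, any number of features of the above form, and any $\lambda\ge2^{-L}$:*

1. *the model can be learned precisely in time $\tilde O(N^\gamma+s^\sigma)$;*
2. *for $2^{-L}\le\delta\le1$, it can be $\delta$-learned in time $\tilde O(N^\beta/\delta^2+s^\sigma)$.*

*In particular, this holds with $\gamma=\#\mathit{subw}(Q)$, $\beta=\mathit{subw}(Q)$, and any $\sigma>\omega$.*

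A sample consists of actual result tuples, so it inherits any structure of the features that makes linear systems easier.

**COROLLARY 3.4.** *In both parts of Theorem 3.3, the term $s^\sigma$ can be replaced by $s+d^{\omega+o(1)}$. It can be dropped if the features are at most two categorical variables, with domains of any size, and $O(1)$ numerical ones.*

For general features, neither term can be avoided.

**THEOREM 3.5.** *Let $Q$ be a fixed join query and $\alpha\ge1$.*

1. *Precise learning over $Q$ is possible in time $\tilde O(s^\alpha)$ if and only if $\alpha$ is both a count exponent of $Q$ and a solver exponent.*
2. *$\delta$-learning over $Q$, for $2^{-L}\le\delta\le1$, is possible in time $\tilde O(s^\alpha/\delta^{O(1)})$ if and only if $\alpha$ is both a support exponent of $Q$ and a solver exponent.*

The proof is in Appendix A. It needs no hardness conjecture and does not restrict how an algorithm represents the join.

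## 4. THIN: SAMPLING BY SPLITTING AND THINNING

### 4.1 The Algorithm

We give the tuples of each table distinct $h$-bit identifiers. A *cell* of level $j$ is a sub-database in which, for each table, all identifiers agree on their first $j$ bits. A tuple may have *copies* in several cells, and each copy has its own weight.

Any two cells that we maintain have different prefixes for some table, so a result tuple $x$ lies in at most one cell. Its weight $w(x)$ is the product of the weights of its $m$ copies in that cell. If no cell contains $x$, then $w(x)=0$.

Let $\eta=\delta/(mh)$, and let $K=\Theta(L/\eta^2)$ be an integer with a sufficiently large constant.

> **thin**$(\mathbf D,\ell,\delta)$
>
> Start with the single cell $\mathbf D$, with all weights equal to 1. For $j=1,\dots,h$, perform the following round.
>
> **Split.** In each cell, divide every table by bit $j$ of the identifiers. Replace the cell by the $2^m$ combinations of the parts. Copies inherit their weights.
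>
> **Thin.** For $i=1,\dots,m$ in turn:
>
> 1. For each cell $B$ and each copy $t$ from $R_i$ in $B$, let $\mu_t$ be the sum of $w(x)\ell(x)$ over the $x\in Q(B)$ that use $t$. Compute $\tilde\mu_t\in[\mu_t,\Lambda\mu_t]$ by applying Lemma 2.3(2) to $B$.
> 2. Delete the copies with $\tilde\mu_t=0$. For every other copy from $R_i$, let $p_t$ be the smallest number in $\{1,\frac14,\frac1{16},\dots\}$ that is at least $\min(1,K\tilde\mu_t)$. Independently keep the copy with probability $p_t$, and divide its weight by $p_t$ if it is kept.
> 3. Discard the cells with an empty table.
>
> After round $h$, return the remaining cells with their weights.

**Figure 1: The sampling procedure of THIN.**

**EXAMPLE 4.1.** Take a Cartesian product of two tables of size $n$. Splitting alone would create $4^j$ cells at level $j$, with $2^j$ copies of each tuple, and would end by materializing all $n^2$ pairs. With thinning and constant $\delta$, only $\tilde O(n)$ copies survive each round. □

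### 4.2 Analysis

We use the matrix Bernstein inequality [23]. Let $Y_t$ be independent symmetric random $d\times d$ matrices with $\mathbb EY_t=0$, $\|Y_t\|\le R$, and $\|\sum_t\mathbb EY_t^2\|\le v$. Then
$$\Pr\Big[\big\|\textstyle\sum_tY_t\big\|\ge\eta\Big]\le2d\exp\Big(-\dfrac{\eta^2/2}{v+R\eta/3}\Big).$$

**Proof of Proposition 3.1.** Let $M=H_\lambda^{-1/2}\mathrm{Cof}_wH_\lambda^{-1/2}$ for the current weights. Its initial value $M_0$ satisfies $0\preceq M_0\preceq I$. Splitting does not change $w$.

*Accuracy.* We show that each of the $mh$ thinning steps changes $M$ by at most $\eta$ in norm, w.h.p. Condition on the earlier steps and on the estimates $\tilde\mu_t$ of the current one. By induction, $\|M-M_0\|\le\delta$, so $\|M\|\le2$.

Each result tuple of positive weight uses exactly one copy from $R_i$. Hence $M=\sum_tM_t$, where $M_t\succeq0$ is the contribution of the result tuples that use the copy $t$. We have
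$$\|M_t\|\le\operatorname{tr}M_t=\sum_{x\text{ uses }t}w(x)\tau_\lambda(x)\le\mu_t\le\tilde\mu_t .$$
Deleting a copy with $\tilde\mu_t=0$ therefore has no effect on $M$. Any other copy changes $M$ by
$$Y_t=\big(\mathbf 1[t\text{ is kept}]/p_t-1\big)M_t.$$
These matrices are independent and have mean zero. If $p_t=1$, then $Y_t=0$. Otherwise $p_t\ge K\tilde\mu_t$, and so
$$\|Y_t\|\le\|M_t\|/p_t\le1/K,\qquad\mathbb EY_t^2\preceq M_t^2/p_t\preceq M_t/K .$$
With $R=1/K$ and $v=2/K$, the change exceeds $\eta$ with probability at most $2d\exp(-\eta^2K/5)$. This is small enough by the choice of $K$. At the end $\|M-M_0\|\le mh\eta=\delta$, which is (2).

*Size.* We always have $p_t\le4K\tilde\mu_t$. The expected number of copies from $R_i$ that survive their thinning step is thus at most
$$4K\Lambda\sum_xw(x)\ell(x)\le4K\Lambda C\operatorname{tr}M\le8K\Lambda Cr ,$$
because $M$ has rank at most $r$ and norm at most 2. By a Chernoff bound, w.h.p. at most twice as many survive. The other thinning steps of the round add no copies.

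Every round therefore ends with $\tilde O(r/\delta^2)$ copies. A split multiplies their number by at most $2^{m-1}$, so there are $\tilde O(N+r/\delta^2)=\tilde O(N/\delta^2)$ copies at all times. After round $h$, each remaining cell has one tuple per table. These tuples join, since otherwise $\mu_t$ would have been zero in that round.

*Weights.* If $\tilde\mu_t>0$, then $t$ is used by some $x$ with $w(x)\ge1$ and $a_x\ne0$. Then
$$\tilde\mu_t\ge\tau_\lambda(x)\ge\|a_x\|^2/\|H_\lambda\|\ge2^{-O(L)}.$$
So $p_t\ge2^{-O(L)}$, and the weight of every copy is $4^e$ for an integer $0\le e\le O(hL)$. In particular, all weights are short.

*Time.* Grouping the copies of a cell $B$ by weight divides it into $O(hL)^m$ rectangles on which $w$ is constant. Intersecting these with the rectangles of $\ell$ expresses $w\ell$ on $B$ as a positive rectangle sum, in time $\tilde O(|B|)$. Lemma 2.3 then takes time $\tilde O(|B|^\beta)$. Each cell has at most $N$ tuples, so
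$$\sum_B|B|^\beta\le N^{\beta-1}\sum_B|B|=\tilde O(N^\beta/\delta^2).$$
There are $mh=\tilde O(1)$ thinning steps. □

## 5. COMPUTING THE SCORES

### 5.1 Squares Without Cancellation

Expanding the square of a sum gives terms of both signs, and approximations of these terms need not approximate their total. We use a different expansion.

**LEMMA 5.1.** *Let each input tuple have a short number $u(t)$, and let $u(x)=\sum_iu(t_i)$. In time $\tilde O(N)$ we can construct a positive rectangle sum $f$ with $u(x)^2\le f(x)\le22m^2u(x)^2$ for all $x$.*

**Proof.** After scaling by a power of two, the $u(t)$ are integers. For an integer $j$, let
$$n_j(x)=\sum_i\lfloor u(t_i)/2^j\rfloor\in\big(u(x)/2^j-m,\ u(x)/2^j\big].$$
Set $\chi_j(x)=1$ if $n_j(x)\bmod8m$ lies in $[m,6m]$, and $\chi_j(x)=0$ otherwise. This depends only on the residues of the $m$ summands, so $\chi_j$ is the indicator of a disjoint union of at most $(8m)^m$ rectangles. It has two properties.

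- If $|u(x)|<2^j$, then $-m\le n_j(x)\le0$, so $\chi_j(x)=0$.
- If $2m\le|u(x)|/2^j<4m$, then $n_j(x)$ lies in $(m,4m)$ or in $(-5m,-2m]$, so $\chi_j(x)=1$.

Let $f=16m^2\sum_j4^j\chi_j$, where $j$ ranges over the $\tilde O(1)$ integers with $1/(4m)\le2^j\le m\max_t|u(t)|$. The first property gives $f(x)\le16m^2\cdot\frac43u(x)^2$. If $u(x)\ne0$, then some $j$ in the range satisfies the premise of the second property, and its term alone is at least $u(x)^2$. □

### 5.2 Solving Systems over a Sample

We use a standard form of preconditioned iteration, proved in Appendix A.

**LEMMA 5.2.** *Let $S/\kappa\preceq P\preceq\kappa S$, where $\kappa$ is a constant power of two, $P$ has short entries, and the eigenvalues of $P$ lie between $2^{-\tilde O(1)}$ and $2^{\tilde O(1)}$. Let $b$ be short and $\log(1/\varepsilon)=\tilde O(1)$. Then a short $\varepsilon$-solution of $Pz=b$ can be computed with $\tilde O(1)$ multiplications by $P$ and $\tilde O(1)$ constant-accuracy solutions of systems in $S$, all on short vectors.*

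A sample has few rows, but it need not be sparse: one input tuple with a dense vector may occur in every row. We avoid this with one auxiliary unknown per input tuple.

**LEMMA 5.3.** *Given a $(\frac12,\lambda)$-sample $w$, a short vector $b$, and $\varepsilon\ge2^{-\tilde O(1)}$, we can compute an $\varepsilon$-solution of $(\mathrm{Cof}_w+\lambda I)\theta=b$ w.h.p. in time $\tilde O(s^\sigma)$.*

**Proof.** Let $P=\mathrm{Cof}_w+\lambda I$. Choose short powers of two $\nu,\rho\ge1$ with $\nu^2\ge\sum_t\|a_t\|^2$ and $\rho^2\ge m\sum_xw(x)$. Define
$$F(\theta,z)=\sum_xw(x)\Big(\nu\sum_iz_{t_i}\Big)^2+\rho^2\sum_t(\nu z_t-a_t^\top\theta)^2+\lambda\|\theta\|^2+\lambda\|z\|^2 .$$
This is the quadratic form of $A^\top A+\lambda I$ for an explicit matrix $A$ of size $\tilde O(s)$ with short entries. Let $S$ be its Schur complement on $\theta$, so that $\theta^\top S\theta=\min_zF(\theta,z)$.

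The choice $z_t=a_t^\top\theta/\nu$ has $\|z\|\le\|\theta\|$, which gives $S\preceq2P$. For any $z$,
$$(a_x^\top\theta)^2\le2\Big(\nu\sum_iz_{t_i}\Big)^2+2m\sum_t(\nu z_t-a_t^\top\theta)^2 .$$
Summing with the weights $w(x)$ gives $\theta^\top P\theta\le2F(\theta,z)$, and so $P\preceq2S$.

For a right-hand side $(b',0)$, the exact solution of the extended system has $\theta$-part $S^{-1}b'$ and $F$-value $b'^\top S^{-1}b'$. Since $\|\theta\|_S^2\le F(\theta,z)$, the $\theta$-part of an $\varepsilon'$-solution is an $\varepsilon'$-solution of $S\theta=b'$. One call to the solver thus solves a system in $S$.

To multiply $\theta$ by $P$, we compute all numbers $a_t^\top\theta$ and from them all $w(x)a_x^\top\theta$. We add these up at the input tuples of each $x$, and take the resulting combination of the vectors $a_t$. This takes time $\tilde O(s)$. Lemma 5.2 completes the proof. □

### 5.3 From Samples to Scores

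We estimate leverage scores by random projection, as in [21].

**LEMMA 5.4.** *Let $\lambda$ be a power of 4. From a $(\frac12,4\lambda)$-sample we can compute, w.h.p. and in time $\tilde O(s^\sigma)$, a positive rectangle sum $\ell$ with $\tau_\lambda\le\ell\le C\tau_\lambda$ on $Q(\mathbf D)$, where $C=O(m^2)$.*

**Proof.** Let $P=\mathrm{Cof}_w+4\lambda I$. From (2) and $H_\lambda\preceq H_{4\lambda}\preceq4H_\lambda$ we get $H_\lambda/2\preceq P\preceq6H_\lambda$. Hence $q(x)=a_x^\top P^{-1}a_x$ lies in $[\tau_\lambda(x)/6,\ 2\tau_\lambda(x)]$.

Let $G$ have a row $\sqrt{w(x)}\,a_x^\top$ for each sampled tuple, followed by the rows of $2\sqrt\lambda\,I$. It has $n=\tilde O(s)$ rows and satisfies $G^\top G=P$, so $q(x)=\|GP^{-1}a_x\|^2$.

Draw independent uniform vectors $\zeta_1,\dots,\zeta_k\in\{-1,1\}^n$, where $k=\Theta(L)$ is a power of two, and let $g_j=P^{-1}G^\top\zeta_j$. For a fixed vector $v$, the mean of the numbers $(v^\top\zeta_j)^2$ lies in $(1\pm\frac13)\|v\|^2$, except with probability $2e^{-\Omega(k)}$ [4]. Apply this to the at most $N^m$ vectors $GP^{-1}a_x$. W.h.p., for every $x\in Q(\mathbf D)$, the root mean square of the numbers $a_x^\top g_j$ lies in $[\frac34,\frac54]\sqrt{q(x)}$.

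We compute $G^\top\zeta_j$ in time $\tilde O(s)$ by adding up coefficients at the input tuples. Lemma 5.3 then gives short approximations $\tilde g_j$ of $g_j$ with relative error $1/(4\sqrt n)$. As $\|g_j\|_P\le\|\zeta_j\|=\sqrt n$, Cauchy–Schwarz gives $|a_x^\top(\tilde g_j-g_j)|\le\frac14\sqrt{q(x)}$. Therefore
$$\frac1k\sum_j(a_x^\top\tilde g_j)^2\in\Big[\frac14,\frac94\Big]q(x)\subseteq\Big[\frac1{24},\frac92\Big]\tau_\lambda(x).$$
Apply Lemma 5.1 with $u(t)=a_t^\top\tilde g_j$ to obtain $f_j$, and set $\ell=\frac{24}k\sum_jf_j$. □

Scores need a sample, and a sample needs scores. We break this circle by lowering the regularizer gradually, following [15, 18].

**Proof of Proposition 3.2.** We may round $\lambda$ down to a power of 4. Choose a power of 4, $\lambda_0=2^{O(L)}$, that exceeds both $\lambda$ and the bound $N^md\,m^24^L$ on $\operatorname{tr}\mathrm{Cof}$. Then $\mathrm{Cof}\preceq\frac12H_{\lambda_0}$, so the empty list is a $(\frac12,\lambda_0)$-sample.

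Lemma 5.4 and Proposition 3.1 turn a $(\frac12,4\lambda')$-sample into a $(\frac12,\lambda')$-sample. We reach $\lambda$ after $O(L)$ such stages, and run the last stage with accuracy $\delta$. Every stage restarts from $\mathbf D$ with unit weights. Its sample has weights of $O(hL)$ bits, so bit lengths do not accumulate across stages. □

## 6. THIN/COUNT AND THIN/TEST

**THIN/COUNT** uses a coarse sample as a preconditioner and computes exact gradients over the join.

**Proof of Theorem 3.3(1).** The minimizer solves $H_\lambda\theta^*=b$, where $b=\sum_xy_xa_x$. For a short vector $\theta$, let $f(x)=\sum_ia_{t_i}^\top\theta$. Writing each $a_t^\top\theta$ as a sign and a binary expansion expresses $f$ as a rectangle sum, with one rectangle per table, sign, and bit position. Moreover,
$$\mathrm{Cof}\,\theta=\sum_xf(x)a_x=\sum_tf[t]\,a_t .$$
By Lemma 2.3(1), we can multiply by $H_\lambda$ exactly in time $\tilde O(N^\gamma+s)$. We compute $b$ in the same way, with $f(x)=y_x$.

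Proposition 3.2 with $\beta=\gamma$ gives a $(\frac12,\lambda)$-sample $w$. Apply Lemma 5.2 with $P=H_\lambda$, $S=\mathrm{Cof}_w+\lambda I$, and $\kappa=2$, solving the systems in $S$ by Lemma 5.3. An $\varepsilon$-solution satisfies
$$J(\theta)-J(\theta^*)=\|\theta-\theta^*\|_{H_\lambda}^2\le\varepsilon^2\|\theta^*\|_{H_\lambda}^2\le\varepsilon^2J(0).$$
Since $J(0)\le2^{O(L)}$, some $\varepsilon=2^{-O(L)}$ suffices. □

**THIN/TEST** computes its gradients over a finer sample instead.

**Proof of Theorem 3.3(2).** Append $y_t$ to $a_t$ as an extra coordinate. Compute a $(\delta/3,\lambda')$-sample $w$ for these extended vectors, where $\lambda'=2^{-L-2}\le\lambda$. Let
$$J_w(\theta)=\sum_xw(x)(a_x^\top\theta-y_x)^2+\lambda\|\theta\|^2.$$
Evaluating (2) at the vector $(\theta,-1)$ gives
$$|J_w(\theta)-J(\theta)|\le\tfrac\delta3\big(J(\theta)+\lambda'\big)\quad\text{for all }\theta.\tag{3}$$

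Evaluating (2) at $(\theta,0)$ shows that the matrix of the normal equations of $J_w$ lies between $\frac23H_\lambda$ and $\frac43H_\lambda$. We can multiply by it in time $\tilde O(s+N/\delta^2)$. A separate $(\frac12,\lambda)$-sample for the original features preconditions it with $\kappa=4$. By Lemmas 5.2 and 5.3, we find $\theta$ with $J_w(\theta)\le\min J_w+\lambda'$ within the stated time.

Applying (3) at $\theta$ and at $\theta^*$ gives
$$(1-\tfrac\delta3)J(\theta)\le(1+\tfrac\delta3)J(\theta^*)+\tfrac53\lambda' .$$
For $\delta\le1$, this implies $J(\theta)\le(1+\delta)J(\theta^*)+\frac52\lambda'$, and hence (1). □

**Proof of Corollary 3.4.** The solver is used only through Lemma 5.3, and all other work outside the sampling and counting steps is nearly linear in $s$ and the sample sizes. It suffices to solve systems in $P=\mathrm{Cof}_w+\lambda I$ faster, for a sample of $\tilde O(r)$ tuples.

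For the first claim, write the $\tilde O(d)$ sampled rows in dense form. Compute $P$ with $\tilde O(1)$ products of $d\times d$ matrices, and solve the system by [22].

For the second claim, we have $s=O(N)$. Let $P_1$ be the block of $P$ on the categorical coordinates. It has $\tilde O(N)$ nonzero entries. On these coordinates, each $a_x$ is a 0/1 vector with at most two ones, so $P_1$ is symmetric and diagonally dominant. Such systems can be solved to accuracy $2^{-\tilde O(1)}$ in nearly linear time with short numbers [16].

Block elimination reduces a system in $P$ to $O(1)$ systems in $P_1$ and one system in a Schur complement of constant size. The eigenvalues of $P_1$ and of this complement lie in $[\lambda,\|P\|]$. Errors therefore grow by a factor of at most $2^{\tilde O(1)}$, which $\tilde O(1)$ further bits of accuracy absorb. □

## 7. RELATED WORK

**Learning over joins.** Our starting point is the cofactor computation of [20]. Abo Khamis et al. [2] extend it to categorical features by storing the cofactors as sparse tensors. They also treat polynomial models and factorization machines, which we do not.

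The closest work is that of Jayaram, Samadian, Woodruff, and Ye [14]. They build subspace embeddings for joins of two tables and use them as preconditioners. For more tables, they sketch ridge regression at a cost that depends on the statistical dimension. We obtain an additive separation of join cost and feature cost for every query. The support and counting algorithms that we plug in are from [1, 3, 5].

**Sampling for linear algebra.** We use several established tools:

- sampling by leverage scores, and estimating them by random projection [12, 21];
- sparsifying sums of positive semidefinite matrices [10], and sparsifying repeatedly [17];
- a decreasing sequence of regularizers [15, 18];
- preconditioning with a random sketch [19].

Cheng et al. [8] sparsify the implicit matrices defined by random walks, which are special path joins. The link between two categorical variables and graph Laplacians is known for a single table [9].

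**Reductions between counting, detection, and listing.** Coarse counting from emptiness tests is due to Beame et al. [6] for graphs and to Dell, Lapinskas, and Meeks [11] for hypergraphs. Duraj et al. [13] list triangles using per-edge detection by repeatedly splitting the instance and pruning it. Figure 1 has a similar shape, but it prunes at random and reweights, so that it preserves a quadratic form over an arbitrary join. Lemma 5.1 is in the spirit of the scaling reductions for weighted subgraph problems [24].

## 8. CONCLUSIONS AND FUTURE WORK

For every fixed join query, ridge regression with sparse per-tuple features is as hard as the harder of two simpler tasks. One is regression over a single table. The other is counting the results of each input tuple if we want high precision, or finding the supported tuples if an approximation suffices. Any future speedup for these tasks carries over to learning.

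The degree of our polylogarithmic factors grows with the number of tables, and a practical implementation would need to reduce it. It also remains open to extend the equivalences to interactions between features of different tables and to losses other than the square loss.

## 9. REFERENCES

[1] M. Abo Khamis, R. R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu, and M. Schleich. Functional aggregate queries with additive inequalities. *TODS*, 2020. arXiv:1812.09526.

[2] M. Abo Khamis, H. Q. Ngo, X. Nguyen, D. Olteanu, and M. Schleich. Learning models over relational data using sparse tensors and functional dependencies. *TODS*, 2020. arXiv:1703.04780.

[3] M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *PODS*, 2017.

[4] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

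[5] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

[6] P. Beame, S. Har-Peled, S. Natarajan Ramamoorthy, C. Rashtchian, and M. Sinha. Edge estimation with independent set oracles. In *ITCS*, 2018.

[7] K. Bringmann and E. Gorbachev. Separations between submodular-like graph widths. arXiv:2611.17307, 2026.

[8] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng. Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496, 2015.

[9] S. Correia. Linear models with high-dimensional fixed effects: An efficient and feasible estimator. Working paper, 2017.

[10] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.

[11] H. Dell, J. Lapinskas, and K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle. *SIAM J. Comput.*, 2022.

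[12] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In *SODA*, 2006.

[13] L. Duraj, K. Kleiner, A. Polak, and V. Vassilevska Williams. Equivalences between triangle and range query problems. In *SODA*, 2020.

[14] R. Jayaram, A. Samadian, D. P. Woodruff, and P. Ye. In-database regression in input sparsity time. In *ICML*, 2021. arXiv:2107.05672.

[15] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

[16] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*, 2013. arXiv:1301.6628.

[17] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. In *SODA*, 2017.

[18] M. Li, G. L. Miller, and R. Peng. Iterative row sampling. In *FOCS*, 2013.

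[19] V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS*, 2008.

[20] M. Schleich, D. Olteanu, and R. Ciucanu. Learning linear regression models over factorized joins. In *SIGMOD*, 2016.

[21] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[22] A. Storjohann. The shifted number system for fast linear algebra on integer matrices. *J. Complexity*, 2005.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[24] V. Vassilevska Williams and R. Williams. Finding, minimizing, and counting weighted subgraphs. *SIAM J. Comput.*, 2013.

## APPENDIX

### A. PROOFS

**Proof of Lemma 2.3.** The marginals of the indicator of a rectangle $U$ are the counts in the sub-database $(U_1,\dots,U_m)$, and are zero outside it. Part 1 follows by linearity. For part 2, positivity lets us treat each rectangle separately. It thus suffices to approximate $c(t)$ for all $t$ in one table $R_i$.

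Give each tuple $t'$ of the other tables an independent value $\xi(t')\in\{1,2,4,\dots,2^h\}$ with $\Pr[\xi(t')\ge2^j]=2^{-j}$ for $0\le j\le h$. Then $\mathbb E\xi(t')\le h+1$. For a subset $F$ of a product of $q$ of these tables, define
$$Z(F)=\max_{(t'_1,\dots,t'_q)\in F}\ \prod_{j}\xi(t'_j),\qquad Z(\emptyset)=0.$$
Bounding the maximum by the sum gives $\mathbb EZ(F)\le(h+1)^m|F|$. With $\Gamma=4(mh+1)$, we claim that
$$\Pr\big[Z(F)\ge|F|/\Gamma^q\big]\ge2^{-q}.$$

This is clear if $q=0$ or $F$ is empty. Otherwise, call the number of members of $F$ with a given first component its degree, and group the first components by degree ranges $[\Delta,2\Delta)$ for powers of two $\Delta$. There are at most $mh+1$ groups, so some group of $n$ components has $2n\Delta\ge|F|/(mh+1)$.

Take $j$ with $n/2<2^j\le n$. With probability at least $1-1/e$, some component in the group has $\xi\ge2^j$. Fix one. The values in the other tables are independent of this choice. By induction, its at least $\Delta$ completions have $Z\ge\Delta/\Gamma^{q-1}$ with probability at least $2^{-(q-1)}$. The claim follows, since $n\Delta/2\ge|F|/\Gamma$.

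Let $F_t$ be the set of completions of $t\in R_i$ to a result tuple, so that $|F_t|=c(t)$. For each of the $(h+1)^{m-1}$ ways to prescribe a value of $\xi$ in every other table, run the support algorithm on the corresponding sub-database. The answers determine $Z(F_t)$ for all $t$ at once.

In one trial, $Z(F_t)\ge c(t)/\Gamma^m$ with probability at least $2^{-m}$. By Markov's inequality, $Z(F_t)>2^{m+2}(h+1)^mc(t)$ with probability at most $2^{-m-2}$. Run $k=\Theta(L)$ trials, and return $\Gamma^m$ times the $\lceil2^{-m-1}k\rceil$-th largest value of $Z(F_t)$. By Chernoff bounds, w.h.p. this lies in $[c(t),\Lambda c(t)]$ for $\Lambda=2^{m+2}(h+1)^m\Gamma^m$. □

**Proof of Lemma 5.2.** Start with $z=0$. In each step, compute a $1/(2\kappa^2)$-solution $v$ of $Sv=b-Pz$, and replace $z$ by $z+v/\kappa$.

Let $e=P^{-1}b-z$ and $T=S^{-1}P/\kappa$. The map $T$ is self-adjoint for the inner product given by $S$, and its eigenvalues lie in $[\kappa^{-2},1]$. The new error has $S$-norm at most
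$$\|(I-T)e\|_S+\frac{\|Te\|_S}{2\kappa^2}\le\Big(1-\frac1{2\kappa^2}\Big)\|e\|_S .$$
The two norms differ by a constant factor, so $O(\log(2/\varepsilon))$ steps suffice.

A nonzero right-hand side with $k$ fractional bits has a solution of norm at least $2^{-k-\tilde O(1)}$. We can therefore solve with half the allowed error and round $v$ to $k+\tilde O(1)$ fractional bits. Bit lengths grow additively, and all vectors stay short. □

**Proof of Theorem 3.5.** The "if" directions follow from Theorem 3.3 and $N\le s$. For the converses, we use a learner to perform each of the three subroutines.

*Solving linear systems.* We use the learner with $\delta=1$. A precise learner also meets this guarantee.

Any single table with $n$ rows can be presented as a training set over $Q$. For each $k\le n$, assign the value $k$ to all variables in the connected component of $R_1$, and 0 to all others. Let each table be the projection of these $n$ assignments. The join has exactly $n$ results. Attach row $k$ to the $k$-th tuple of $R_1$, and zeros to all other tuples.

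To solve $Pz=b$ with $P=A^\top A+\lambda I$ and $b\ne0$, use as rows the equations
$$Az-u=0,\qquad\lambda z+A^\top u=b$$
in the unknowns $(z,u)$. They have size $O(s)$ and an exact solution of norm $2^{O(L)}$. Run the learner with precision $\kappa L$ and regularizer $2^{-\kappa L}$, for a large constant $\kappa$. By (1), the residuals $e_1,e_2$ of the two equations have squared norm at most $2^{-\kappa L+O(L)}$.

We have $Pz-b=e_2+A^\top e_1$, $P\succeq2^{-L}I$, and $\|P^{-1}b\|_P\ge2^{-O(L)}$. Hence $z$ is a $2^{-L}$-solution once $\kappa$ is large enough, and $\alpha$ is a solver exponent.

*Counting with a precise learner.* Fix a table $R_i$. Give each $t\in R_i$ its own unit vector as $a_t$, and $y_t=1$. Give zeros to all other tuples. Then $s=O(N)$ and
$$J(\theta)=\sum_{t\in R_i}\big(c(t)(\theta_t-1)^2+\lambda\theta_t^2\big).\tag{4}$$
For $\lambda=1$, the minimizer is $\theta_t^*=c(t)/(c(t)+1)$. Distinct counts give values at least $(N^m+1)^{-2}$ apart, so precision $L=O(\log N)$ recovers all counts. Repeating for each table shows that $\alpha$ is a count exponent.

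*Finding the supported tuples with a $\delta$-learner.* Fix a table $R_i$. We mark a tuple only when we have found and checked a result that uses it. Let $U\subseteq R_i$ be the unmarked tuples, and suppose that $k\ge1$ of them are supported. Set $p=(6(h+1))^{-m}$ and $\delta=p/(32mh)$.

We first build a test with few false positives. Take any sub-database whose $i$-th table is $U$, and let $k'\le k$ tuples of $U$ be supported in it. Run the learner on (4), with $\lambda$ the largest power of two below $\delta^2/(2N)$, and with $L=O(\log N)$ such that $2^{-L}\le\lambda\delta$. The test reports the tuples with $\theta_t\ge\frac12$.

Since $\min J\le\lambda k'$, we have $J(\theta)\le\lambda(k'+2\delta k)\le\delta^2$. Every supported tuple thus has $\theta_t\ge1-\delta$ and is reported. The other tuples satisfy
$$\sum\theta_t^2\le k'+2\delta k-(1-\delta)^2k'\le4\delta k ,$$
so at most $16\delta k$ of them are reported.

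We now proceed in rounds. In a round, each table other than $R_i$ independently picks a uniform $j\in\{1,\dots,h+1\}$ and keeps each of its tuples with probability $2^{-j}$. Consider any $n\ge1$ tuples of one table. If $n<2^j\le2n$, then exactly one of them survives with probability $n2^{-j}(1-2^{-j})^{n-1}\ge1/6$. For a supported $t\in U$, apply this table by table, each time to the tuples that occur in a result together with $t$ and the survivors chosen so far. With probability at least $p$, exactly one result that uses $t$ survives.

For each of the other tables and each bit position, run the test on the surviving sub-database, with that table restricted to the identifiers that have this bit set. If $t$ has exactly one surviving result and is never falsely reported, the answers spell out the identifiers in that result. We check the candidate of every $t\in U$ and mark $t$ if it is valid.

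A round has at most $mh$ tests, so it marks at least $pk-16mh\delta k=pk/2$ tuples in expectation. After $O(L/p)$ rounds, the expected number of unmarked supported tuples is $2^{-\Omega(L)}$. We have treated the learner's answers as correct, which holds for all calls w.h.p. There are $\mathrm{polylog}\,N$ calls, each with $s=O(N)$ and $1/\delta=\mathrm{polylog}\,N$. Hence $\alpha$ is a support exponent. □
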